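# Mean-square stabilization by linear output feedback over parallel channels with random transmission delays is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-input single-output (SISO) plant can be tested for mean-square stabilizability over a channel with i.i.d. transmission delays and given receiver weights by solving one $\mathbb H_2$ problem. We show that, unless P = NP, there is no efficient test when several inputs use independent channels. For every fixed non-deterministic channel with rational data, including the packet-drop channel, stabilizability by linear time-invariant controllers of unrestricted order is strongly NP-hard, even for square plants with one unstable pole. For such plants with $m$ inputs, the optimal stability index is NP-hard to approximate within a factor $m^{1-\varepsilon}$, while the best single input attains the factor $m$. NP-hardness persists for plants without finite zeros, even if arbitrary time-varying linear controllers are allowed. The SISO problem also becomes NP-hard when the receiver weights are design variables. When the weights are replaced by filters, we solve the joint SISO design in closed form for plants with simple unstable poles and no poles or zeros on the unit circle.

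## 1. Introduction

When control data cross a network with random delays, packets may overtake one another and reach the actuator together. Lu, Li and Su [1] studied this effect for a SISO plant, i.i.d. delays, and a receiver that adds the arriving data with given delay-dependent weights. They proved that mean-square stability is equivalent to a small gain inequality $\|\Phi G\|_2<1$. Stabilization by a linear time-invariant (LTI) controller is then a standard $\mathbb H_2$ problem.

With several inputs and parallel channels, the norm is replaced by a spectral radius. See [2] for white multiplicative noise and [7] for random delays. Checking a given controller remains easy, but output feedback design has been known to be nonconvex since Elia [3], and is usually treated by local iterations (see, e.g., [4]).

Exact solutions require special structure. Qi, Chen, Su and Fu [5] obtained a generalized eigenvalue problem for minimum phase plants with delays attached to individual inputs. Su et al. [6] treated packet drops when every nonminimum phase zero is attached to a single input. Li, Lu and Su [7] extended both classes to random delays.

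To our knowledge, the complexity of the general problem has remained open. It is not settled by the NP-hardness of bilinear matrix inequalities [8], or by the recent NP-hardness proofs for static output feedback [9]–[11], since here neither the order nor the structure of the controller is restricted.

This paper determines what happens when either restriction of [1], the single input or the given weights, is removed.

- **Several inputs.** We derive an exact formula for plants with one unstable pole and arbitrary zeros (Theorem 1). It shows that the optimal stability index can encode the independence number of any graph. Strong NP-hardness and an essentially tight inapproximability bound follow for every fixed non-deterministic channel with rational data (Theorem 2). Each zero involves at most two inputs, so hardness begins immediately beyond the class solved in [6], [7]. A second construction has no finite zeros and covers time-varying linear controllers (Theorem 3).
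- **Free receivers.** Choosing the weights together with the controller is NP-hard in the SISO model of [1] itself (Theorem 4). If the receiver may filter the data, the SISO optimum has a closed form under generic assumptions on the plant (Theorem 5). The multi-input problem remains NP-hard with such receivers on lossy channels.

Section 2 formulates the problems, and Section 3 treats plants with one unstable pole. Section 4 proves the hardness results for parallel channels, and Section 5 studies receiver design. Sections 6 and 7 contain an example and conclusions.

We write $\mathbb{RH}_\infty$ for the real, proper, stable rational functions and matrices, and $\|\cdot\|_2$ for the $\mathbb H_2$ norm. The spectral radius is $\rho(\cdot)$ and the expectation is $\mathbf E$. The vectors $\mathbf e_j$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones.

## 2. Problem Formulation

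Consider the loop
$$y=P(v-u_d),\qquad u=Ky,$$
initially at rest. The plant $P$ is real rational and strictly proper, with $m$ inputs. The $j$th control signal $u_j$ passes through the $j$th channel, whose output is $u_{d,j}$. Except in Theorem 3, $K$ is a proper real rational controller.

### 2.1 The channels and their receivers

Let $\tau_{j,n}$ be the transmission time of $u_j(n)$. The value $\infty$ means that the packet is lost.

**Assumption 1.** The variables $\tau_{j,n}$ are independent. For each $j$ they have a common probability mass function (PMF) on $\{0,\dots,\tau\}\cup\{\infty\}$. The input $v$ is a zero-mean white noise with bounded covariance, independent of the delays.

Omit the index $j$ for the moment, and denote the PMF by $p_i$. A receiver is a family of filters $R_i\in z^{-i}\mathbb{RH}_\infty$, with impulse responses $r_i$ and with $R_\infty=0$. Its output is
$$u_d(k)=\sum_{n=0}^{k}r_{\tau_n}(k-n)\,u(n).$$
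The *weighted receiver* of [1] is $R_i=\alpha_i z^{-i}$. When the weights are fixed, a loss is the same as a delay with zero weight.

The mean channel and the spectral density of the channel uncertainty are
$$H=\mathbf E R_{\tau_n},\qquad S=\mathbf E|R_{\tau_n}-H|^2\quad\text{on }|z|=1.$$
We call the channel *random* if $S\not\equiv0$. In that case $S=|\Phi|^2$ for some $\Phi\in\mathbb{RH}_\infty$ without zeros in $1<|z|\le\infty$. Otherwise we put $\Phi=0$. For a weighted receiver, $\Phi$ is a polynomial in $z^{-1}$ of degree at most $\tau$, and
$$|\Phi|^2+|H|^2=\sum_{i=0}^{\tau} p_i\alpha_i^2\quad\text{on }|z|=1. \tag{1}$$
Such a channel is random unless it is identically zero or a constant delay with a gain.

### 2.2 The stability index

For $m$ channels write $H=\operatorname{diag}(H_j)$. The nominal loop is obtained by replacing the channels by $H$. Let $\mathcal K$ be the set of controllers that stabilize it internally. With $U=K(I+PHK)^{-1}$, membership in $\mathcal K$ means that
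$$U,\qquad G:=UP,\qquad PHU,\qquad P(I-HG)\quad\text{are in }\mathbb{RH}_\infty. \tag{2}$$
Every $U$ satisfying (2) arises in this way, from $K=U(I-PHU)^{-1}$.

**Definition 1.** The loop is *mean-square stable* if $K\in\mathcal K$ and the variances of $u(k)$ and $y(k)$ are bounded in $k$ for every $v$ satisfying Assumption 1. The plant is *mean-square stabilizable* if such a controller exists.

Define the stability index and its optimal value by
$$J(K)=\rho(\hat G),\qquad \hat G_{ij}=\|G_{ij}\Phi_j\|_2^2,\qquad J^*=\inf_{K\in\mathcal K}J(K).$$
The next lemma is due to [1] for one channel and to [7] for several. We include a short proof that covers general receivers.

**Lemma 1.** *For $K\in\mathcal K$, the loop is mean-square stable if and only if $J(K)<1$.*

*Proof.* Let $\omega_{j,n}$ be the impulse response of $R_{j,\tau_{j,n}}-H_j$. Then $u_d=Hu+d$, where
$$d_j(k)=\sum_{n\le k}\omega_{j,n}(k-n)\,u_j(n). \tag{3}$$
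Let $g_{ij}$ be the impulse response of $G_{ij}$. Since $u=G(v-d)$,
$$u_i(k)=(Gv)_i(k)-\sum_j\sum_{n<k}(g_{ij}*\omega_{j,n})(k-n)\,u_j(n).$$
The sequence $\omega_{j,n}$ has mean zero, and $u(n)$ depends only on $v$ and on the delays of packets sent before time $n$. All terms on the right are therefore orthogonal. The vector $\sigma(k)$ of variances of $u(k)$ satisfies
$$\sigma(k)=b(k)+\sum_{l=1}^{k}T(l)\sigma(k-l),$$
where $b(k)$ is the bounded variance vector of $Gv$ and $T(l)\ge0$ entrywise. By Parseval's identity, $\sum_lT(l)=\hat G$.

If $\rho(\hat G)<1$, then $\sigma(k)\le(I-\hat G)^{-1}\sup_nb(n)$ entrywise. The same expansion with $P(I-HG)$ in place of $G$ bounds the variance of $y$.

Conversely, suppose the loop is stable and let $v$ have unit covariance. By induction $\sigma(k)$ is nondecreasing. Its limit satisfies $\sigma=b+\hat G\sigma$, where $b_i=\sum_j\|G_{ij}\|_2^2$. Let $w\ge0$ be a left Perron vector of $\hat G$. If $\rho(\hat G)\ge1$, then $w^Tb\le0$, so every row of $G$ with $w_i>0$ vanishes. This gives $w^T\hat G=0$, a contradiction. ∎

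### 2.3 The problems under study

By Lemma 1, stabilizability means $J^*<1$. We study this inequality first with fixed receivers and then with receivers to be designed.

In complexity statements, the plant is given by its transfer matrix with rational coefficients. A minimal realization can be computed from it in polynomial time. Strong NP-hardness means hardness even when all numerators and denominators in the input are polynomially bounded.

## 3. Stabilizability of plants with one unstable pole

We first record a standard interpolation formula, in a form that allows $\Phi$ to vanish on the unit circle.

**Lemma 2.** *Let $\Phi$ be the spectral factor of a random channel. Let $\lambda_1,\dots,\lambda_L$ be distinct with $|\lambda_l|>1$, and let the set of pairs $(\lambda_l,c_l)$ be closed under conjugation. Then*
$$\inf\{\|g\Phi\|_2^2:\ g\in z^{-1}\mathbb{RH}_\infty,\ g(\lambda_l)=c_l\}=w^*\Pi^{-1}w,$$
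*where $w_l=c_l\Phi(\lambda_l)$ and $\Pi_{ll'}=(\lambda_l\bar\lambda_{l'}-1)^{-1}$.*

*Proof.* The coefficients $x_k$ of $g\Phi$ satisfy $\sum_{k\ge1}x_k\lambda_l^{-k}=w_l$. These constraints have Gram matrix $\Pi$. Their least-norm solution $X_w$ lies in $z^{-1}\mathbb{RH}_\infty$, depends linearly on $w$, and has squared norm $w^*\Pi^{-1}w$. This proves the lower bound.

For $t>1$, put $w_l(t)=c_l\Phi(t\lambda_l)$. The function $X_{w(t)}(z)/\Phi(tz)$ is admissible. As $t\downarrow1$, the ratio $\Phi(z)/\Phi(tz)$ tends to $1$ almost everywhere on the circle. It stays bounded because $|1-a|\le2|1-a/t|$ for $|a|\le1$. Dominated convergence finishes the proof. ∎

We say that $P$ *has one unstable pole* if
$$P=P_s+\frac{c\,b^T}{z-\lambda},$$
where $P_s$ is stable, $\lambda$ is real with $|\lambda|>1$, and $b,c$ are nonzero real vectors. Put $\beta_j=b_jH_j(\lambda)$, and define a set of row functions by
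$$\mathcal F=\{f=gP:\ g\in\mathbb{RH}_\infty\text{ a row},\ g(\lambda)=0,\ f(\lambda)=b^T\}.$$
This set does not depend on the channels.

**Theorem 1.** *If $P$ has one unstable pole and all channels are random, then*
$$\frac1{J^*}=\sup_{f\in\mathcal F}\ \sum_{j:\,\beta_j\ne0}\frac{\beta_j^2}{\|f_j\Phi_j\|_2^2}. \tag{4}$$

*Proof.* Let $K\in\mathcal K$. The residues at $\lambda$ of the last two maps in (2) vanish, so
$$\beta^TU(\lambda)=0,\qquad \beta^TG(\lambda)=b^T.$$
In particular, if $\beta=0$ then $\mathcal K$ is empty and both sides of (4) are zero. Assume $\beta\neq0$. Then $f=\beta^TG$ belongs to $\mathcal F$. Write $\phi_j=\|f_j\Phi_j\|_2$, which is positive when $\beta_j\ne0$.

For any $J'>J(K)$, the positive vector $w^T=\mathbf 1^T(J'I-\hat G)^{-1}$ satisfies $w^T\hat G\le J'w^T$. Let $C=\sum_i\beta_i^2/w_i$. The Cauchy–Schwarz inequality gives
$$\phi_j^2\le C\sum_iw_i\hat G_{ij}\le CJ'w_j.$$
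Hence $\beta_j^2/w_j\le CJ'\beta_j^2/\phi_j^2$ when $\beta_j\ne0$. Summing over these $j$ and letting $J'\downarrow J(K)$, we obtain
$$1\le J(K)\sum_{\beta_j\ne0}\beta_j^2/\phi_j^2. \tag{5}$$

Conversely, take $f=gP\in\mathcal F$ and a constant vector $q$ with $\beta^Tq=1$. Then $U=qg$ satisfies (2), and $G=qf$. The matrix $\hat G_{ij}=q_i^2\phi_j^2$ has rank one, so $J=\sum_jq_j^2\phi_j^2$. Choose $q_j$ proportional to $\beta_j/\phi_j^2$, with $q_j=0$ when $\beta_j=0$. This gives equality in (5). ∎

**Corollary 1.** *In Theorem 1, let $J_j^*$ be the optimal index of the single-input plant $P\mathbf e_j$ over channel $j$. Then*
$$J^*\le\min_{j:\,b_j\ne0}J_j^*\le mJ^*.$$

*Proof.* For both $P$ and $P\mathbf e_j$, the conditions on $g$ are $g(\lambda)=0$ and $g'(\lambda)c=1$. Thus $1/J_j^*$ is the supremum of the $j$th term of (4). ∎

Each term of (4) is optimized by a standard $\mathbb H_2$ design. The next section shows that the conflicts between the terms can be arbitrary.

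## 4. NP-hardness of stabilization over parallel channels

### 4.1 Zeros that involve two inputs

Let $\lambda\ge2$ be an integer, and let $\Gamma$ be a graph on $\{1,\dots,m\}$. Number its edges $e=1,2,\dots$, and put
$$z_e=\lambda+\frac{e}{2\lambda m^3}\in\Big(\lambda,\ \lambda+\frac1{2\lambda m}\Big].$$
We define an upper triangular matrix $N$ of polynomials in $z^{-1}$. Its diagonal entries are
$$N_{jj}(z)=\prod_{e=\{i,j\},\ i<j}\frac{1-z_e/z}{1-z_e/\lambda}.$$
For an edge $e=\{i,j\}$ with $i<j$, let $N_{ij}$ be the polynomial of least degree with
$$N_{ij}(z_e)=-N_{ii}(z_e),\qquad N_{ij}(\lambda)=0,\qquad N_{ij}(z_{e'})=0\quad(e'\ni j,\ e'\ne e).$$
All other entries are zero. Checking the rows one at a time gives
$$N(\lambda)=I,\qquad N(z_e)(\mathbf e_i+\mathbf e_j)=0\quad\text{for }e=\{i,j\}.$$
Moreover, $\det N$ is a nonzero multiple of $\prod_e(1-z_e/z)$.

Let $Z$ be the identity matrix with its first row replaced by $\mathbf 1^T$, and set
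$$P_\Gamma=\operatorname{diag}\Big(\frac1{z-\lambda},\frac1z,\dots,\frac1z\Big)ZN(z).$$
This plant is square, and it has relative degree one in the sense that $\lim_{z\to\infty}zP_\Gamma$ is invertible. It has one unstable pole, with $b=\mathbf 1$. Its nonminimum phase zeros are the points $z_e$, with input directions $\mathbf e_i+\mathbf e_j$.

For a random channel $j$, put
$$\gamma_j=\frac{(\lambda^2-1)\Phi_j(\lambda)^2}{H_j(\lambda)^2}\in(0,\infty].$$
By Theorem 1 and Lemma 2, this is the optimal index of the scalar plant $1/(z-\lambda)$ over that channel.

**Lemma 3.** *For $P_\Gamma$ and any random channels,*
$$\max_I\sum_{j\in I}\frac1{\gamma_j}\ \le\ \frac1{J^*}\ \le\ \max_I\sum_{j\in I}\frac1{\gamma_j}+\frac1{4m}\max_j\frac1{\gamma_j},$$
*where $I$ ranges over the independent sets of $\Gamma$.*

*Proof.* We first show that $\mathcal F$ consists exactly of the strictly proper stable rows satisfying
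$$f(\lambda)=\mathbf 1^T,\qquad f_i(z_e)+f_j(z_e)=0\quad\text{for every edge }e=\{i,j\}. \tag{6}$$
Every element of $\mathcal F$ has these properties. For the converse, note that $\det N$ has a simple zero at $z_e$. Hence $N^{-1}$ has a simple pole there, and the columns of its residue are multiples of $\mathbf e_i+\mathbf e_j$. If $f$ satisfies (6), then $fN^{-1}$ is therefore stable and strictly proper. The row
$$g=fN^{-1}Z^{-1}\operatorname{diag}(z-\lambda,z,\dots,z)$$
lies in $\mathbb{RH}_\infty$ and satisfies $gP_\Gamma=f$. It vanishes at $\lambda$ because $\mathbf 1^TZ^{-1}=\mathbf e_1^T$.

For $f\in\mathcal F$, put $\tilde f_j=f_j\Phi_j/\Phi_j(\lambda)$. The sum in (4) equals
$$\sum_j\frac1{\gamma_j}\cdot\frac{\lambda^2-1}{\|\tilde f_j\|_2^2}, \tag{7}$$
and Lemma 2 gives $\|\tilde f_j\|_2^2\ge\lambda^2-1$.

*Upper bound.* Call $j$ *light* if $\|\tilde f_j\|_2<2\lambda m$. For real $x\ge2$,
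$$|\tilde f_j'(x)|\le\|\tilde f_j\|_2\sum_{k\ge1}k2^{-k-1}=\|\tilde f_j\|_2.$$
Since $\tilde f_j(\lambda)=1$, a light index satisfies $\tilde f_j(z_e)>0$ for all $e$. The factor $\Phi_j$ has constant sign on $[\lambda,\infty)$, so also $f_j(z_e)>0$. By (6), the light indices form an independent set. A light index contributes at most $1/\gamma_j$ to (7), and any other index contributes at most $1/(4m^2\gamma_j)$.

*Lower bound.* Let $I$ be independent. For $j\in I$, use Lemma 2 to choose $f_j$ with $f_j(\lambda)=1$ and with $\|\tilde f_j\|_2^2$ arbitrarily close to $\lambda^2-1$. For $j\notin I$, choose a polynomial $f_j$ in $z^{-1}$, without constant term, such that $f_j(\lambda)=1$ and, for each edge $e=\{i,j\}$,
$$f_j(z_e)=\begin{cases}-f_i(z_e),&i\in I,\\0,&i\notin I.\end{cases}$$
This is possible because the interpolation points are distinct. Then (6) holds, and the terms of (7) with $j\in I$ give the bound. ∎

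We say that a zero *involves at most two inputs* if its space of input directions is spanned by vectors with at most two nonzero entries.

**Theorem 2.** *Fix any random channel with a rational PMF and rational weights, and use independent copies of it on all $m$ inputs. Consider square plants of relative degree one with one unstable pole, in which each nonminimum phase zero involves at most two inputs.*

1. *Deciding mean-square stabilizability is strongly NP-hard.*
2. *For every $\varepsilon\in(0,1)$, approximating $J^*$ within a factor $m^{1-\varepsilon}$ is NP-hard.*
3. *For every sufficiently large even $m$, there is such a plant for which the set $\{G:K\in\mathcal K,\ J(K)<1\}$ has at least $2^{m/2}$ connected components in the $\mathbb H_2$ norm.*

*Proof.* A random weighted channel has $H\not\equiv0$. Fix an integer $\lambda\ge2$ with $H(\lambda)\ne0$. The common value $\gamma$ of the $\gamma_j$ is then a fixed positive algebraic number. If $\operatorname{ind}(\Gamma)$ denotes the independence number, Lemma 3 gives
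$$\operatorname{ind}(\Gamma)\le\frac{\gamma}{J^*(P_\Gamma)}\le\operatorname{ind}(\Gamma)+\frac1{4m}. \tag{8}$$
The plant $P_\Gamma$ is computable in polynomial time. Zuckerman [13] proved that, for every $\varepsilon\in(0,1)$, the independence number of an $m$-vertex graph is NP-hard to approximate within $m^{1-\varepsilon}$. Part 2 follows.

For part 1, we rescale the index. For rational $t>1$, let
$$B_t(z)=t\,\frac{z-z_0}{z_0z-1},\qquad z_0=\frac{\lambda t+1}{\lambda+t}\in(1,\lambda).$$
This function is stable, has modulus $t$ on the unit circle, and satisfies $B_t(\lambda)=1$. The set $\mathcal F$ for $B_tP_\Gamma$ is $B_t$ times that for $P_\Gamma$. By Theorem 1,
$$J^*(B_tP_\Gamma)=t^2J^*(P_\Gamma).$$
The directions of the new zero are spanned by the coordinate vectors, so the plant stays in the stated class.

Deciding whether $\operatorname{ind}(\Gamma)\ge k$ is NP-complete for graphs of maximum degree three [12]. By adding isolated vertices, we may assume $k>\gamma+1$. In polynomial time we can find a rational $t>1$, with polynomially bounded numerator and denominator, such that
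$$k-\tfrac34<\gamma t^2<k. \tag{9}$$
By (8), $J^*(B_tP_\Gamma)<1$ if and only if $\operatorname{ind}(\Gamma)\ge k$. Since the degree of $\Gamma$ is bounded, each coefficient of the plant is obtained from $\lambda$, $t$ and the $z_e$ by a bounded number of arithmetic operations. The hardness is therefore strong.

For part 3, let $\Gamma$ be a perfect matching with $k=m/2$ edges, and choose $t$ as in (9). Given a mean-square stabilizing controller for $B_tP_\Gamma$, write $\beta^TG=B_tf$. By (5) and (7),
$$\sum_j\frac{\lambda^2-1}{\|\tilde f_j\|_2^2}>\gamma t^2>k-\tfrac34.$$
So $f$ has at least $k$ light indices, and they form one of the $2^k$ maximum independent sets. Lightness is an open condition on $G$, and there cannot be more than $k$ light indices. Hence this set is locally constant. The constructions in Lemma 3 and Theorem 1 show that each of the $2^k$ sets occurs. ∎

**Remark 1.** Corollary 1 shows that the exponent in part 2 is the right one. Using only the best single input loses at most a factor $m$. Unless P = NP, no polynomial-time method guarantees a factor $m^{1-\varepsilon}$.

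### 4.2 Plants without finite zeros and time-varying controllers

Periodic controllers can remove some limitations caused by finite nonminimum phase zeros [16]. We now show that neither time variation nor the absence of such zeros makes the problem tractable.

A *causal linear controller* is any law $u(k)=\sum_{n=0}^kK(k,n)y(n)$ with deterministic matrices $K(k,n)$. We use the following consequence of a theorem of Guruswami and Raghavendra [14].

**Lemma 4** ([14])**.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish the following cases for a system of $m$ linear equations with integer coefficients:*

- *(Y) some real vector satisfies at least $m/2$ equations;*
- *(N) no real vector satisfies more than $\delta m$ equations.*

**Theorem 3.** *Fix a channel as in Theorem 2. For square invertible plants with one unstable pole and no finite zeros, it is NP-hard to distinguish the following cases:*

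1. *an LTI controller stabilizes the loop in the mean-square sense;*
2. *no causal linear controller keeps the variances of $u$ and $y$ bounded when $v$ has unit covariance.*

*Proof.* **Construction.** Fix an integer $\lambda\ge2$ for which $R_{\tau_n}(\lambda)$ has mean $h=H(\lambda)\ne0$ and standard deviation $s>0$. Since the channel is random, only finitely many integers are excluded. Define $\gamma$ as before. Fix a rational $\bar\gamma\ge\gamma$, and a rational $\delta\in(0,1/2)$ with
$$8\delta\bar\gamma\lambda^2h^2<s^2. \tag{10}$$

Take an instance of Lemma 4. Replace any equation $0=0$ by an equation that sets a new variable to zero. Shift the variables by $(A,A^2,\dots)$, with $A$ a sufficiently large integer, so that every right-hand side is nonzero. After scaling the equations and deleting dependent rows, the system reads
$$x^TV=\mathbf 1^T,$$
where $V$ has full row rank. None of these steps changes the maximum number of satisfiable equations. By repeating the system, we may assume $m>2\bar\gamma$. We may also assume that the whole system is inconsistent, since this can be tested by elimination.

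There is a computable $\varepsilon_0>0$ of polynomial bit length such that, in case (N),
$$\#\{j:\ |1-(x^TV)_j|<\varepsilon_0\}\le\delta m\quad\text{for every }x. \tag{11}$$
Indeed, any set of more than $\delta m$ equations is inconsistent. It therefore supports a vector $q$ with $Vq=0$ and $\mathbf 1^Tq=1$. By Cramer's rule we can take $\|q\|_1\le1/\varepsilon_0$. The identity $(\mathbf 1^T-x^TV)q=1$ then gives (11).

Let $D\ge0$ be the largest integer with $2\bar\gamma\lambda^{2D}<m$. Choose a polynomially bounded integer $M\geq1$ with $\lambda^{-M}\le\varepsilon_0\sqrt\delta$. Complete $\mathbf 1^T$ and $V$ to an invertible matrix by rows $V'$, and set
$$P=z^{-D}\operatorname{diag}\Big(\frac{z^{-M}}{z-\lambda},\ z^{-M-1}I,\ z^{-1}I\Big)\begin{bmatrix}\mathbf 1^T\\V'\\V\end{bmatrix}.$$
The inverse of $P$ is a polynomial in $z$, so $P$ has no finite zeros. It has one unstable pole, with $b=\mathbf 1$.

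**Case (Y).** Let $x$ satisfy at least $m/2$ equations. For $\varphi\in z^{-1}\mathbb{RH}_\infty$ with $\varphi(\lambda)=1$, take
$$g=\lambda^D\varphi\,\big[\ \lambda^M(z-\lambda),\quad 0,\quad z\big(1-(\lambda/z)^M\big)x^T\ \big].$$
Then $g\in\mathbb{RH}_\infty$ and $g(\lambda)=0$. Moreover,
$$f=gP=(\lambda/z)^D\varphi\,\big[x^TV+(\lambda/z)^M(\mathbf 1^T-x^TV)\big]\in\mathcal F.$$
For each satisfied equation, $f_j=(\lambda/z)^D\varphi$. Theorem 1 and Lemma 2 give $J^*\le2\gamma\lambda^{2D}/m<1$.

**Case (N).** Suppose that a causal linear controller keeps the variances bounded. The first output is a delayed copy of the state $\xi$ given by
$$\xi(k+1)=\lambda\xi(k)+\mathbf 1^T\big(v(k)-u_d(k)\big).$$
Thus $\lambda^{-k}\xi(k)\to0$ in mean square. With $\eta_{j,n}=R_{\tau_{j,n}}(\lambda)-h$, this says that
$$\sum_{k\ge0}\lambda^{-k}\mathbf 1^Tv(k)=\sum_{k\ge0}\lambda^{-k}\sum_j(h+\eta_{j,k})\,u_j(k). \tag{12}$$
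Let $\ell=\sup_k\sum_j(\mathbf Eu_j(k)^2)^{1/2}$. It is finite by assumption and positive by (12).

Fix a time $n$ and write $\sigma_j=(\mathbf Eu_j(n)^2)^{1/2}$. For real numbers $c_j$, put
$$w=\sum_jc_j\eta_{j,n}u_j(n),\qquad q_j=c_j\sigma_j^2.$$
The orthogonality used in Lemma 1 also holds for a time-varying controller. Together with (3), it gives
$$\mathbf Ew^2=s^2\sum_jc_j^2\sigma_j^2,\qquad \mathbf E\,wv(k)=0,\qquad \mathbf E\,wd(k)=\psi(k-n)\,q.$$
Here the scalar $\psi(l)=\mathbf E\,\eta_{j,n}\omega_{j,n}(l)$ does not depend on $j$ and vanishes for $l<0$.

By linearity, $\mathbf E\,wu(k)$ and $\mathbf E\,wy(k)$ are the responses of the nominal loop to the deterministic input $-\psi(k-n)q$. Until the control response becomes nonzero, the output response is that of the open loop. The delays in $P$ therefore give $\mathbf E\,wu(k)=0$ for $k\le n+D$. If $Vq=0$, the same holds for $k\le n+D+M$.

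Multiply (12) by $w$, take expectations, and use the Cauchy–Schwarz inequality and $\sum_{k>D}\lambda^{-k}\le\lambda^{-D}$. With $\theta=|h|\lambda^{-D}/s$, we obtain
$$\Big|\sum_jc_j\sigma_j^2\Big|\le\theta\ell\Big(\sum_jc_j^2\sigma_j^2\Big)^{1/2}. \tag{13}$$
If $Vq=0$, the right side gains a factor $\lambda^{-M}$.

We apply (13) twice. Taking all $c_j=1$ gives
$$\Big(\sum_j\sigma_j^2\Big)^{1/2}\le\theta\ell.$$
Next take $c_j=1-(x^TV)_j$, with $x$ chosen to minimize $\sum_jc_j^2\sigma_j^2$. The normal equations are $Vq=0$, and they imply $\sum_jc_j\sigma_j^2=\sum_jc_j^2\sigma_j^2$. Hence
$$\Big(\sum_jc_j^2\sigma_j^2\Big)^{1/2}\le\theta\lambda^{-M}\ell.$$
Split the indices according to whether $|c_j|<\varepsilon_0$. By (11) and these two bounds,
$$\sum_j\sigma_j\le\sqrt{\delta m}\,\theta\ell+\sqrt m\,\varepsilon_0^{-1}\theta\lambda^{-M}\ell\le2\sqrt{\delta m}\,\theta\ell.$$
Taking the supremum over $n$ gives $4\delta m\theta^2\ge1$. But the choice of $D$ gives $m\lambda^{-2D}\le2\bar\gamma\lambda^2$, so this contradicts (10). ∎

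## 5. Joint design of the receiver and the controller

We return to one channel and one SISO plant.

**Assumption 2.** The plant has no poles or zeros on the unit circle, and its unstable poles $\lambda_1,\dots,\lambda_L$ are simple.

Let $\nu$ be the relative degree. Let $B_0=\prod_\zeta(z-\zeta)/(\bar\zeta z-1)$, where $\zeta$ runs over the nonminimum phase zeros, and put $B=z^{-\nu}B_0$. By (2), the maps $G$ produced by $\mathcal K$ are exactly those satisfying
$$G\in B\,\mathbb{RH}_\infty,\qquad H(\lambda_l)G(\lambda_l)=1\quad(l=1,\dots,L). \tag{14}$$
If $H$ vanishes at some $\lambda_l$, then $\mathcal K$ is empty. Otherwise, for a random channel, Lemma 2 gives
$$J^*=w^*\Pi^{-1}w,\qquad w_l=\frac{\Phi(\lambda_l)}{H(\lambda_l)B_0(\lambda_l)}. \tag{15}$$

### 5.1 Receiver weights

We construct a plant that prescribes the modulus of $H$ on the unit circle, and a PMF that forces one coefficient of $H$ to vanish. The designer must then choose among exponentially many spectral factors. The idea of encoding a partition problem by reflecting zeros comes from one-dimensional phase retrieval [15].

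PARTITION asks whether positive integers $a_1,\dots,a_n$ with sum $A$ have a subfamily with sum $A/2$. It is NP-complete [12]. The integers may be assumed distinct: replace $a_j$ by the pair $3^jA$ and $3^jA+a_j$, and note that every balanced partition must split every pair.

In this subsection, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}}$, where poly denotes a fixed polynomial in the length of the PARTITION instance. They do not depend on the weights.

Put $s_0=-1$, $s_j=4a_j/(3A)$, $\tau=2n+2$ and $L=2\tau+1$. For $I\subseteq\{0,\dots,n\}$, let
$$Q_I=\prod_{j\in I}(1+s_jz^{-1}+2z^{-2})\prod_{j\notin I}\big(1+\tfrac12s_jz^{-1}+\tfrac12z^{-2}\big).$$
The zeros of $Q_I$ are nonreal, have modulus $2^{\pm1/2}$, and are separated by at least $2^{-\mathrm{poly}}$. Moving an index into or out of $I$ replaces two zeros by their reciprocals. Hence
$$\Psi(z)=Q_I(z)Q_I(1/z)/\|Q_I\|_2^2$$
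does not depend on $I$. It has rational coefficients and is at least $2^{-\mathrm{poly}}$ on the unit circle. Let $\varpi_1,\dots,\varpi_L$ be the $L$th roots of unity, and write $\Psi_l=\Psi(\varpi_l)$.

**Lemma 5.** *Consider real polynomials $H=\sum_{i=0}^\tau h_iz^{-i}$ with $h_1=0$ and $\|H\|_2=1$. If a partition exists, one of them satisfies $|H|^2=\Psi$ on the unit circle. Otherwise, all of them satisfy*
$$\max_l\big||H(\varpi_l)|^2-\Psi_l\big|\ge\delta_0,$$
*where $\delta_0=2^{-\mathrm{poly}}$.*

*Proof.* The coefficient of $z^{-1}$ in $Q_I$ is
$$c_I=\tfrac12\Big(\tfrac13+\sum_{j\in I}s_j\Big).$$
It vanishes exactly when $0\in I$ and $\sum_{j\in I\setminus\{0\}}a_j=A/2$. In that case take $H=Q_I/\|Q_I\|_2$.

If no partition exists, then $|c_I|\ge1/(6A)$ for every $I$. Let $\delta$ be the maximum in the statement. By the discrete Fourier transform, the coefficients of $H(z)H(1/z)-\Psi(z)$ are at most $\delta$ in modulus. At a root $\zeta$ of $z^2+s_jz+2$, one of $H(\zeta)$ and $H(1/\zeta)$ is therefore $O(\sqrt\delta)$. The same bound holds at the conjugate point. Thus, for some $I$, we have $H=O(\sqrt\delta)$ at all $\tau$ zeros of $Q_I$.

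The polynomial $H-h_0Q_I$ in $z^{-1}$ has degree at most $\tau$ and no constant term. By Lagrange interpolation, its coefficients are $O(\sqrt\delta)$. Its coefficient of $z^{-1}$ is $-h_0c_I$, so $h_0=O(\sqrt\delta)$. It follows that $1=\|H\|_2=O(\sqrt\delta)$. ∎

**Theorem 4.** *Given a SISO plant satisfying Assumption 2 and a rational PMF on $\{0,\dots,\tau\}$, it is NP-hard to decide whether there are real weights $\alpha_0,\dots,\alpha_\tau$ and an LTI controller that make the loop mean-square stable.*

*Proof.* Take the uniform PMF on the $\tau$ points $\{0,2,3,\dots,\tau\}$. The possible mean channels are exactly the real polynomials $\sum_{i=0}^\tau h_iz^{-i}$ with $h_1=0$. A common scaling of the weights does not change (15), so we normalize $\|H\|_2=1$. Then (1) becomes $|\Phi|^2+|H|^2=\tau$, and the channel is random.

Write $\langle\cdot\rangle$ for the average over $l=1,\dots,L$. Thus $\langle\Psi_l\rangle=\langle|H(\varpi_l)|^2\rangle=1$. Define the rational numbers
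$$J_0=\tau-\langle\Psi_l^2\rangle,\qquad \Delta=\delta_0^2/(4L).$$
If a partition exists, the corresponding weights give $J_0=\langle\Psi_l|\Phi(\varpi_l)|^2\rangle>0$. We may therefore assume $J_0>0$, and then $J_0\ge2^{-\mathrm{poly}}$. Choose a positive rational $\kappa$ of polynomial length with
$$J_0+\tfrac13\Delta\le\frac{\kappa^2}{8L}\le J_0+\tfrac23\Delta. \tag{16}$$

For a small rational $\epsilon>0$, set
$$\lambda_l=(1+\epsilon^2)\varpi_l,\qquad \zeta_l=\Big(1+\epsilon^2+\frac{\kappa\epsilon^3}{\Psi_l}\Big)\varpi_l,\qquad P=\frac1z\prod_{l=1}^L\frac{z-\zeta_l}{z-\lambda_l}.$$
If $C$ is the $L\times L$ cyclic shift matrix, the $\zeta_l$ are the eigenvalues of the rational matrix $C\big((1+\epsilon^2)I+\kappa\epsilon^3\Psi(C)^{-1}\big)$. Hence $P$ has rational coefficients and is computable in polynomial time.

We now evaluate (15). Distinct roots of unity are at least $4/L$ apart, so
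$$2\epsilon^2\Pi=I+O(\epsilon).$$
In $B_0(\lambda_l)$, the factor belonging to $\zeta_l$ has modulus $(1+O(\epsilon))\kappa\epsilon/(2\Psi_l)$. Every other factor has modulus $1+O(\epsilon)$. With $X_l=|H(\lambda_l)|^2\in(0,\tau]$, this gives
$$J^*=(1+O(\epsilon))\frac{8L}{\kappa^2}\Big\langle\frac{\Psi_l^2|\Phi(\lambda_l)|^2}{X_l}\Big\rangle.$$
The coefficients of $H$ and $\Phi$ are bounded by $\sqrt\tau$, uniformly in the weights. Therefore
$$X_l=|H(\varpi_l)|^2+O(\epsilon),\qquad |\Phi(\lambda_l)|^2=\tau-X_l+O(\epsilon).$$
Put $\chi=\langle(\Psi_l-X_l)^2/X_l\rangle\ge0$. Expanding the square gives $\langle\Psi_l^2/X_l\rangle=1+\chi+O(\epsilon)$. Since $J_0\ge2^{-\mathrm{poly}}$, we conclude that
$$J^*=(1+O(\epsilon))\frac{8L}{\kappa^2}\,(J_0+\tau\chi). \tag{17}$$

If a partition exists, Lemma 5 provides weights with $\chi=O(\epsilon)$. Otherwise, for small $\epsilon$, every choice of weights has $|\Psi_l-X_l|\ge\delta_0/2$ for some $l$, and hence $\tau\chi\ge\Delta$. Take $\epsilon=2^{-\mathrm{poly}}$ sufficiently small. By (16) and (17), weights with $J^*<1$ exist exactly when a partition exists. ∎

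**Remark 2.** This reduction uses numbers with many digits and allows weights of either sign. It establishes ordinary NP-hardness only.

### 5.2 Receiver filters

The joint design becomes explicit when the receiver has memory. If no packets are lost, the receiver $R_i=z^{-\tau}$ makes the channel deterministic. We therefore assume $0<p_\infty<1$. Let $F_k=\Pr\{\tau_n\le k\}$, and define
$$\Theta_{ll'}=\sum_{k\ge0}\frac{F_k}{1-F_k}(\lambda_l\bar\lambda_{l'})^{-k}.$$
This matrix is positive definite, because $F_k$ is a positive constant for $k\ge\tau$.

**Theorem 5.** *Let Assumption 2 hold and let $0<p_\infty<1$. The minimum of the stability index over all receivers and all $K\in\mathcal K$ is*
$$w^*\Theta^{-1}w,\qquad w_l=1/B(\lambda_l).$$
*With $c=\Theta^{-1}w$, it is attained by*
$$r_i(k)=\frac1{1-F_k}\sum_lc_l\bar\lambda_l^{-k}\quad(k\ge i),\qquad K=\frac{B}{P(1-HB)}. \tag{18}$$
*In particular, a stabilizing receiver and LTI controller exist if and only if $w^*\Theta^{-1}w<1$.*

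*Proof.* By (14), write $G=BG_0$ with $G_0\in\mathbb{RH}_\infty$. Let $x(k)$ be the random impulse response of $G_0R_{\tau_n}$, and let $\bar x_k$ be its mean. Since $|B|=1$ on the unit circle,
$$J=\sum_{k\ge0}\operatorname{Var}x(k),\qquad \sum_{k\ge0}\bar x_k\lambda_l^{-k}=w_l. \tag{19}$$
A packet cannot act before it arrives, so $x(k)=0$ when $\tau_n>k$. The Cauchy–Schwarz inequality gives $\bar x_k^2\le F_k\,\mathbf Ex(k)^2$. Thus $\bar x_k=0$ when $F_k=0$, and
$$J\ge\sum_{k:\,F_k>0}\frac{1-F_k}{F_k}\,\bar x_k^2.$$
Under the linear constraints in (19), the right side has minimum $w^*\Theta^{-1}w$. It is attained by
$$\bar x_k=\frac{F_k}{1-F_k}\sum_lc_l\bar\lambda_l^{-k},$$
which is real by conjugate symmetry.

The filters in (18) are rational and stable because $F_k$ is eventually constant. With $G_0=1$, they have this mean and give equality in each Cauchy–Schwarz step. The map $G=B$ then satisfies (14), and it corresponds to the stated controller. ∎

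The optimal receiver plays a fixed waveform, scaled by the received value and timed from the moment of sending. A late packet joins its waveform partway through. This resembles sequence-based control [17], except that packets are scalar and their responses are added.

**Corollary 2.** *Fix a rational PMF with $0<p_\infty<1$. Parts 1 and 2 of Theorem 2 remain true when the receiver filters of each channel are designed together with the controller.*

*Proof.* Take $\lambda=2$. A receiver that makes a lossy channel non-random discards all data, which is the same as leaving that channel unused. So we may assume that all channels are random. By Theorem 5, the smallest possible $\gamma_j$ is the rational number
$$\gamma=\lambda^2\Big/\sum_{k\ge0}\frac{F_k}{1-F_k}\lambda^{-2k}.$$
Lemma 3 then gives (8) for the jointly optimized index. The scaling by $B_t$ holds for every choice of receivers, so the same reductions apply. ∎

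## 6. Numerical Example

The example in [1] uses delays $0$ and $1$, with probabilities $0.6$ and $0.3$ and weights $0.6$ and $0.4$. The remaining packets are discarded, and we regard them as lost. For this channel,
$$H=0.36+0.12z^{-1},\qquad \Phi\approx0.3188-0.1355z^{-1}.$$

First place independent copies of the channel on the inputs of $P_\Gamma$, with $\lambda=2$ and $m=4$. Then $\gamma\approx1.072$. If $\Gamma$ is complete, (8) gives $J^*\ge\gamma/1.0625>1$, so no LTI controller stabilizes the plant. Deleting any one of the six edges gives $J^*\le\gamma/2\approx0.536$.

Next consider the SISO plant of [1]. It is minimum phase, has relative degree one, and has poles $1.2$ and $1.1$. Formula (15) gives $J^*\approx0.1728$, in agreement with [1]. For a receiver with memory, $F_0=0.6$ and $F_k=0.9$ for $k\ge1$, so
$$\Theta\approx\begin{bmatrix}21.955&29.625\\29.625&44.357\end{bmatrix},\qquad w=\begin{bmatrix}1.2\\1.1\end{bmatrix}.$$
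By Theorem 5, the best index attainable with any receiver filters is approximately $0.1271$.

## 7. Conclusion

The reduction of mean-square stabilization to one $\mathbb H_2$ problem depends on having a single input and given receiver weights. With independent parallel channels, the problem is NP-hard for every fixed random channel with rational data. This holds already for one unstable pole, and also for time-varying linear controllers. Unless P = NP, structural assumptions such as those in [5]–[7] are therefore unavoidable in any efficient exact test.

For SISO plants, optimizing the weights is NP-hard, whereas optimizing over receiver filters has a closed-form solution under Assumption 2. Nonlinear controllers, and several inputs sharing one channel, are not covered by these results.
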